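# The critical rate of the preliminary estimator for integral functionals of a density on balanced convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent (1996) estimated $\int\phi(f,\cdot)$ efficiently under two hypotheses on the density: it lies in a thin enough ellipsoid, and it can be estimated in every $\mathbb L^q$ at a rate $n^{-\alpha}$ with $\alpha>1/6$. We determine what the second hypothesis yields without the first. The model is a known convex set of densities, bounded above and away from zero, which contains a shrunken translate of its difference set. Its $\mathbb L^q$ risk is at most $Cq^\kappa n^{-\alpha}$ for all $n$ and all $q\ge2$. The critical value of $\alpha$ is then $1/6$ for $\kappa\le1/6$, $(1+2\kappa)/8$ for $1/6\le\kappa\le1/2$, and $1/4$ for $\kappa\ge1/2$. Below this value, we construct such a model on which neither $\int f^2$ nor the entropy can be estimated at the rate $n^{-1/2}$. Above it, on every such model, the nonparametric information bound is attained for every bounded $\phi$ with three bounded derivatives in its first argument.

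*Key words and phrases.* Integral functionals, preliminary estimator, minimax lower bound, convex model, posterior covariance, Sudakov minoration.

## 1. Introduction

We observe an $n$-sample $X_1,\dots,X_n$ from a density $f$ with respect to a probability measure $\mu$, and we wish to estimate $T(f)=\int\phi(f(x),x)\,d\mu(x)$. Primes denote derivatives of $\phi$ in its first argument. We call an estimator *efficient* if $\sqrt n(\hat T_n-T(f))$ is asymptotically centered normal with variance

$$C(f,\phi)=\int\phi'(f,\cdot)^2f-\Big(\int\phi'(f,\cdot)f\Big)^2$$

and if its second moment converges to this value. This is the information bound of the nonparametric model.

Theorem 2 of Laurent (1996) gives efficient estimators under two conditions on the size of the model. First, $f$ belongs to an ellipsoid with rapidly decreasing semi-axes. Second, by her assumption A2, some preliminary estimator satisfies $E\|\hat f-f\|_q^l\le C(q,l)n^{-l\alpha}$ for all finite $q\ge2$ and all $l$, with $\alpha>1/6$. The ellipsoid controls the quadratic term of a Taylor expansion, and A2 controls the remainder. On a Hölder class of index $s$ in dimension $d$, both conditions reduce to $s>d/4$, the critical regularity of Bickel and Ritov (1988) and Birgé and Massart (1995).

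This coincidence suggests that the ellipsoid might be superfluous. If so, the familiar requirement $\alpha>1/4$ of first-order bias correction could be lowered to $\alpha>1/6$ with no reference to smoothness or to a basis.

We show that the answer depends on the growth of the constant $C(q,l)$ in $q$. Let $\mathcal F$ be a known set of densities, let $0<\alpha<1/2$ and $\kappa\ge0$, and consider the following hypotheses.

**H1.** There are constants $0<a\le b$ with $a\le f\le b$ for all $f\in\mathcal F$. Moreover $\mathcal F$ is *balanced*: it is convex, and $f_0+\tau(\mathcal F-\mathcal F)\subset\mathcal F$ for some $f_0\in\mathcal F$ and $0<\tau\le1$.

**H2$(\alpha,\kappa)$.** There are estimators $\hat f_n$ and a constant $L$ such that

$$\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|_q\le Lq^\kappa n^{-\alpha}\qquad\text{for all }n\ge1,\ 2\le q<\infty.$$

Every convex model with a center of symmetry is balanced. So is the set of densities with values in $[a,b]$, where $a<1<b$, that lie in a ball of any seminorm centered at the constant 1. In H2, $\kappa=0$ corresponds to a sup-norm rate and $\kappa=1/2$ to sub-Gaussian growth of the moments. Put

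$$\alpha^*(\kappa)=\begin{cases}1/6,&\kappa\le1/6,\\(1+2\kappa)/8,&1/6\le\kappa\le1/2,\\1/4,&\kappa\ge1/2.\end{cases}$$

For $\alpha<\alpha^*(\kappa)$, Section 2 exhibits a model satisfying H1 and H2 on which $\int f^2$ and $\int f\log f$ cannot be estimated at the rate $n^{-1/2}$. Thus the ellipsoid cannot simply be deleted from Laurent's theorem for any $\alpha<1/4$. Section 3 shows that these examples are the worst possible. If $\alpha>\alpha^*(\kappa)$, every model satisfying H1 and H2 admits efficient estimators of all smooth integral functionals. In particular, under H1, a sup-norm rate with $\alpha>1/6$ is enough by itself. This last statement is false for nonconvex models. We do not decide the boundary case $\alpha=\alpha^*(\kappa)$.

The closest earlier results concern structure-agnostic estimation. Balakrishnan, Kennedy and Wasserman (2023) proved that first-order estimators of $\int f^2$ are optimal when the model is an $\mathbb L^2$ ball around a given pilot, which leads to the exponent $1/4$. For semiparametric regression, Gu, Yin, Cai and Fan (2026), Gu (2026) and Hu and Simchi-Levi (2026) study the worst case over classes with prescribed approximation and stochastic errors. Gu (2026) shows in that setting that knowing the class does not improve the worst-case rate. Here the model is fixed and balanced, and H2 holds at every sample size. Knowing the model then does help, by an amount determined by $\kappa$.

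## 2. Lower bounds

The rates involve the exponents

$$\gamma=\min\{\alpha,(2\alpha-\kappa)_+\},\qquad\beta=\frac{2(\alpha+\gamma)}{1+2\gamma}.\tag{2.1}$$

We have $2\alpha\le\beta<1$ and

$$2\alpha+2\gamma(1-\beta)=\beta,\qquad\frac{\beta}{1-\beta}=\frac{2(\alpha+\gamma)}{1-2\alpha}.\tag{2.2}$$

The sign of $\beta-1/2$ is that of $4\alpha+2\gamma-1=\min\{6\alpha,\max(4\alpha,8\alpha-2\kappa)\}-1$, which is the sign of $\alpha-\alpha^*(\kappa)$.

Let us describe the example. The usual lower bounds perturb the uniform density by one bump of random sign in each of many cells. We allow each cell to choose among $p$ Rademacher functions, which makes the perturbation harder to detect. Convexity forces the model to contain the averages of these functions. Such an average is small in $\mathbb L^2$ but keeps its full height on a fraction $2^{-p}$ of the cell. The $\mathbb L^q$ norm sees this height only when $q$ is of order $p$, and there the factor $q^\kappa$ leaves extra room.

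Let $\alpha\le1/4$. Replacing $\kappa$ by $\min(\kappa,2\alpha)$ strengthens H2 and leaves $\beta$ unchanged, so in the construction we suppose that $\kappa\le2\alpha$. For $j\ge1$, put

$$B_j=2^j,\qquad p_j=\begin{cases}1,&\kappa\le\alpha,\\2^j,&\kappa>\alpha,\end{cases}\qquad\delta_j=\tfrac12\big(j^{-4\alpha}B_j^{-\alpha}p_j^{\kappa-2\alpha}\big)^{1/(1-2\alpha)}.$$

Divide $\Omega_j=(\frac1{j+1},\frac1j]$ into $B_j$ equal intervals, called cells. For such a cell $I$, let $r_{I,1},\dots,r_{I,p_j}$ be the first Rademacher functions, transported to $I$ and extended by zero. With $\mu$ the Lebesgue measure on $[0,1]$, define

$$\mathcal F=\Big\{1+\sum_j\sum_{I\subset\Omega_j}\sum_{i\le p_j}\theta_{I,i}r_{I,i}\ ;\ \sum_i|\theta_{I,i}|\le\delta_j\text{ for each cell }I\subset\Omega_j\Big\}.\tag{2.3}$$

This set is convex and symmetric about 1. It satisfies H1 with $a=1/2$ and $b=3/2$.

**THEOREM 1.** *Let $0<\alpha\le1/4$ and $\kappa\ge0$, and let $\mathcal F$ be the model (2.3). Let $T(f)=\int\phi(f)$, where $\phi\in C^2[1/2,3/2]$ and $\phi''(1)\ne0$.*

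(i) *There are $\mathcal F$-valued estimators such that, for all $n,l\ge1$ and $q\ge2$,*
$$\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|_q^l\le C_l\,q^{\kappa l}n^{-l\alpha}.$$

(ii) *For some $c>0$ and all large $n$,*
$$\inf_{\hat T_n}\sup_{f\in\mathcal F}E_f|\hat T_n-T(f)|\ge c\,n^{-\beta}(\log n)^{-6}.$$

(iii) *For every sequence of estimators there is a fixed $f\in\mathcal F$ such that*
$$\limsup_{n\to\infty}n^\beta(\log n)^7E_f|\hat T_n-T(f)|=\infty.$$

COMMENTS.

1. Laurent's conclusions hold at each fixed density. Part (iii) shows that the rate $n^{-1/2}$ fails in this sense too when $\alpha<\alpha^*(\kappa)$.
2. For $\kappa\le\alpha$ and $\alpha=s/(2s+d)$, we get $\beta=4s/(4s+d)$. In this range the example is essentially that of Birgé and Massart (1995). The new range is $\kappa>\alpha$.
3. Mixtures over sparse alternatives are classical; see Ingster and Suslina (2003). Their effect on quadratic functionals in the sequence model was studied by Cai and Low (2005).

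Without convexity, even a sup-norm rate gives no improvement on the first-order exponent $2\alpha$.

**PROPOSITION 1.** *Let $0<\alpha<1/2$. There is a nonconvex set of densities on $[0,1]$, with values in $[1/2,3/2]$, on which some estimators satisfy $\sup_fE_f\|\hat f_n-f\|_\infty^l\le C_ln^{-l\alpha}$ for all $l$. On this set, for $\phi$ as in Theorem 1 and $n$ large,*
$$\inf_{\hat T_n}\sup_fE_f|\hat T_n-T(f)|\ge cn^{-2\alpha}.$$

## 3. Estimation of $\int\phi(f,\cdot)$ on a balanced model

### 3.1. Main results

The integrand is subject to the following condition.

**H3.** The function $\phi$ is measurable on $[a,b]\times\mathcal X$, where $\mathcal X$ is the sample space, and three times continuously differentiable in its first argument. The functions $\phi,\phi',\phi'',\phi'''$ are bounded.

An ellipsoid provides a subspace of small dimension that is close to all of $\mathcal F$. Under H1 and H2 such a subspace may not exist, as Example 1 will show. There is, however, a subspace outside of which $f$ can be *estimated* at nearly the rate $n^{-\beta/2}$. For an orthogonal projection $P$ of $\mathbb L^2(d\mu)$, write $P^\perp=\mathrm{Id}-P$. Let $n_1=\lfloor n/\log n\rfloor$ and $n_2=n-n_1$.

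**PROPOSITION 2.** *Assume H1 and H2$(\alpha,\kappa)$, with $\alpha\le1/4$ or $\kappa\ge2\alpha$. Let $0<\varepsilon<1/4$. For large $n$, there are an orthogonal projection $P$ of rank at most $Cn^{2-2\beta+\varepsilon}$ and an $\mathcal F$-valued estimator $\tilde f$ based on $n_1$ observations such that, for every $f\in\mathcal F$,*

$$\|P^\perp(\tilde f-f)\|_2\le Cn^{-\beta/2+2\varepsilon},\qquad\|\tilde f-f\|_3\le Cn^{-\alpha+\varepsilon}$$

*with probability at least $1-C\exp(-n^\varepsilon)$.*

We compute $\tilde f$ from the last $n_1$ observations and apply Laurent's quadratic estimator to the residual $f-\tilde f$. Let $\psi=\frac12\phi''(\tilde f,\cdot)$, regarded also as a multiplication operator. The symmetric operator

$$\Lambda=P\psi+\psi P-P\psi P=\psi-P^\perp\psi P^\perp$$

has finite rank. Let $\omega_i$ be its nonzero eigenvalues, with orthonormal eigenfunctions $v_i$. Set

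$$\hat U=\frac1{n_2(n_2-1)}\sum_{j\ne k\le n_2}\sum_i\omega_i\big(v_i(X_j)-\langle v_i,\tilde f\rangle\big)\big(v_i(X_k)-\langle v_i,\tilde f\rangle\big),$$

$$\hat T_n=T(\tilde f)+\frac1{n_2}\sum_{j\le n_2}\phi'(\tilde f(X_j),X_j)-\int\phi'(\tilde f,\cdot)\tilde f+\hat U.\tag{3.1}$$

**THEOREM 2.** *Assume H1, H2$(\alpha,\kappa)$ and H3.*

(i) *If $\alpha>\alpha^*(\kappa)$, there are estimators of the form (3.1) such that $\sqrt n(\hat T_n-T(f))\to\mathcal N(0,C(f,\phi))$ in distribution for every $f\in\mathcal F$, and*
$$\sup_{f\in\mathcal F}\big|nE_f(\hat T_n-T(f))^2-C(f,\phi)\big|\to0.$$

(ii) *In all cases, for every $\varepsilon>0$ there are estimators of this form such that, for large $n$,*
$$\sup_{f\in\mathcal F}\big(E_f(\hat T_n-T(f))^2\big)^{1/2}\le C\big(n^{-1/2}+n^{-\beta+\varepsilon}+\|\phi'''\|_\infty n^{-3\alpha+\varepsilon}\big).$$

Theorems 1 and 2 together give the following.

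**COROLLARY 1.** *If $\alpha>\alpha^*(\kappa)$, every functional satisfying H3 has an efficient estimator on every model satisfying H1 and H2$(\alpha,\kappa)$. If $\alpha<\alpha^*(\kappa)$, the worst minimax rate for $\int f^2$ among these models is $n^{-\beta+o(1)}$, where $\beta<1/2$.*

COMMENTS.

1. Below the threshold, $\beta$ is also the exact worst-case exponent for the entropy whenever $\beta\le3\alpha$. This holds if $\alpha\ge1/6$ or $\kappa\ge3\alpha/2$. When $\beta>3\alpha$, our bounds for nonquadratic $\phi$ do not match.
2. The pair $(P,\tilde f)$ depends on $\mathcal F$ but not on $\phi$. It comes from minimax and separation arguments, and we make no claim about computing it.
3. On a model with a small tangent space, variances below $C(f,\phi)$ may be attainable.

EXAMPLE 1. Theorem 2 covers models that lie in no ellipsoid admissible in Laurent's theorem. Take $\kappa=1/3$ and $\alpha=0.22$, which exceeds $\alpha^*(1/3)=5/24$. Consider (2.3) with $B_j=1$, $p_j=2^j$ and the same formula for $\delta_j$. This model satisfies H1, and it satisfies H2 by Section 4.1.

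An admissible ellipsoid would give projections $S_n$ of rank at most $n$ with $\sup_{\mathcal F}\|f-S_nf\|_2^2=o(n^{-1/2})$. Take $n=p_j/2$. At least one of the $p_j$ orthogonal functions $\delta_jr_{\Omega_j,i}$ keeps half of its squared norm outside the range of $S_n$. We would get $\delta_j^2|\Omega_j|=o(p_j^{-1/2})$. This is false, since $2(2\alpha-\kappa)/(1-2\alpha)<1/2$.

### 3.2. Entropy estimation

For $\phi(u)=u\log u$, formula (3.1) becomes $\hat T_n=n_2^{-1}\sum_{j\le n_2}\log\tilde f(X_j)+\hat U$, with $\psi=1/(2\tilde f)$. Suppose, for instance, that H1 holds and that the $\mathbb L^q$ risk is at most $Lq^\kappa n^{-1/5}$. If $\kappa<3/10$, this estimator is efficient. If $\kappa>3/10$, there is such a model on which no estimator attains $n^{-1/2}$. For $\kappa\ge2/5$, the worst-case rate is $n^{-2/5+o(1)}$.

## 4. Proofs

The letters $c$ and $C$ denote positive constants. They may depend on $a,b,\tau,L,\alpha,\kappa,\phi$ and $\varepsilon$, but never on a sample size or on the exponent $q$. The standard facts (F1)–(F5) are stated in the Appendix.

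### 4.1. Proof of Theorem 1

Recall that $\kappa\le2\alpha\le1/2$.

*Proof of* (i). We may suppose that $n\ge3$. For a cell $I\subset\Omega_j$, put $\eta_j=(n|I|)^{-1/2}\log n$. If $\eta_j\ge\delta_j$, set $\hat\theta_I=0$. Otherwise form the unbiased estimators

$$\tilde\theta_{I,i}=\frac1{n|I|}\sum_{k\le n}r_{I,i}(X_k),$$

and let $\hat\theta_I$ be a point of the $\ell^1$ ball of radius $\delta_j$ nearest to $\tilde\theta_I$ in $\ell^\infty$. These coefficients define $\hat f_n\in\mathcal F$.

If $\eta_j<\delta_j$, then $n|I|>1$, so $j\le n$ and $p_j\le B_j\le n$. Thus the number of estimated coefficients is polynomial in $n$. This is also true in Example 1, where $\delta_j>n^{-1/2}$ bounds $p_j$ by a power of $n$. The rest of the proof of (i) uses only $B_j,p_j\le2^j$.

Since $Er_{I,i}^2(X_1)\le\frac32|I|$ and $\eta_j<1/2$, Bernstein's inequality gives

$$\Pr(|\tilde\theta_{I,i}-\theta_{I,i}|>\eta_j)\le2e^{-(\log n)^2/4}.$$

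Hence, outside an event whose probability decreases faster than any power of $n$, the error $w=\hat\theta_I-\theta_I$ satisfies in every cell

$$|w|_\infty\le2\eta_j,\qquad|w|_1\le2\min(\delta_j,p_j\eta_j).$$

Khintchine's inequality and $|w|_2^2\le|w|_1|w|_\infty$ yield

$$\Big(\frac1{|I|}\int_I|\hat f_n-f|^q\Big)^{1/q}\le\min(|w|_1,\sqrt q\,|w|_2)\le q^\kappa|w|_1^{1-\kappa}|w|_\infty^\kappa.\tag{4.1}$$

If $2^j\le n^{1/8}$, this is at most $2q^\kappa p_j\eta_j\le Cq^\kappa n^{-1/4}$. Otherwise $\log n\le6j$, so $\eta_j^2\le72j^4B_j/n$. Writing $1-\kappa=(1-2\alpha)+(2\alpha-\kappa)$, we bound (4.1) by

$$2q^\kappa\delta_j^{1-2\alpha}p_j^{2\alpha-\kappa}\eta_j^{2\alpha}\le Cq^\kappa n^{-\alpha}.$$

Therefore $\|\hat f_n-f\|_q\le Cq^\kappa n^{-\alpha}$ outside the exceptional event. Since $|\hat f_n-f|\le1$ always, (i) follows.

*Proof of* (ii). Put $N_j=(B_jp_j)^{1/2}$. For both choices of $p_j$ we have $B_j^{-\alpha}p_j^{\kappa-2\alpha}=N_j^{-\alpha-\gamma}$. By (2.2),

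$$\delta_j^2=\tfrac14\,j^{-8\alpha/(1-2\alpha)}N_j^{-\beta/(1-\beta)}.$$

Let $j$ be the first index with $N_j\ge n^{1-\beta}$. Then $j$ is of order $\log n$, and $cn^{-\beta}(\log n)^{-4}\le\delta_j^2\le n^{-\beta}$. For the cells of $\Omega_j$,

$$\zeta:=n\delta_j^2|I|\le N_j/B_j=(p_j/B_j)^{1/2}\le1.$$

Let $f_*$ be any element of $\mathcal F$ equal to 1 on $\Omega_j$. Let $h=\delta_j\sum_{I\subset\Omega_j}\xi_Ir_{I,i_I}$, where the signs $\xi_I$ and the indices $i_I$ are independent and uniform. Let $h'$ be an independent copy of $h$. The likelihood ratio of the mixture of the $(f_*+h)^{\otimes n}$ with respect to $f_*^{\otimes n}$ has second moment

$$E(1+\langle h,h'\rangle)^n\le Ee^{n\langle h,h'\rangle}=\Big(1+\frac{\cosh\zeta-1}{p_j}\Big)^{B_j}\le e^{B_j\zeta^2/p_j}\le e.$$

For every value of $h$ and large $n$,

$$|T(f_*+h)-T(f_*)|=|\Omega_j|\,\Big|\frac{\phi(1+\delta_j)+\phi(1-\delta_j)}2-\phi(1)\Big|\ge cn^{-\beta}(\log n)^{-6}.$$

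We conclude by (F1).

*Proof of* (iii). The set $\mathcal F$ is compact in $\mathbb L^\infty$ because $\delta_j\to0$. By Fatou's lemma, the sets

$$\{f\in\mathcal F;\ E_f|\hat T_n-T(f)|\le Mn^{-\beta}(\log n)^{-7}\text{ for all }n\ge M\},\qquad M=2,3,\dots,$$

are closed. If (iii) fails, they cover $\mathcal F$. By Baire's theorem, one of them contains a ball of $\mathcal F$. Obtain $f_*$ from the center of this ball by deleting all levels beyond a large fixed one. For large $n$, the ball contains $f_*$ and all the densities $f_*+h$ used above. This contradicts the proof of (ii). □

### 4.2. Proof of Proposition 1

Let $r_i$ be the Rademacher functions on $[0,1]$, and let $d_i=\frac12(\log i)^{-\alpha/(1-2\alpha)}$. The model consists of 1 and the densities $1+d_ir_i$, $i\ge3$.

At most $\exp(n^{1-2\alpha})$ indices satisfy $d_i\ge4n^{-\alpha}$. Among them, select the first for which the empirical mean of $r_i$ exceeds $d_i/2$, and put $\hat f_n=1+d_ir_i$. If there is none, put $\hat f_n=1$. By Hoeffding's inequality, each of these means deviates from its expectation by $d_i/2$ or more with probability at most $2\exp(-2n^{1-2\alpha})$. Hence $\|\hat f_n-f\|_\infty\le4n^{-\alpha}$ with probability at least $1-2\exp(-n^{1-2\alpha})$.

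For the lower bound, let $M=\lceil\exp(n^{1-2\alpha})\rceil$ and mix uniformly over $M\le i<2M$. In this range $cn^{-2\alpha}\le d_i^2\le n^{-2\alpha}/4$. The second moment of the likelihood ratio with respect to the uniform law is at most $1+M^{-1}\exp(n^{1-2\alpha}/4)\le2$. Moreover $|T(1+d_ir_i)-T(1)|\ge cn^{-2\alpha}$. Apply (F1). □

### 4.3. Local entropy and linear measurements

From now on H1 and H2$(\alpha,\kappa)$ hold. Put

$$K=\mathcal F-\mathcal F,\qquad K(t)=\{h\in K;\ \|h\|_2^2\le t\}.$$

The set $K$ is convex and symmetric, and $|h|\le b$ for $h\in K$.

Let $\|\cdot\|_*$ be a seminorm on the span of $K$. We say that it has property $\mathsf E(N,\rho)$ if, for every real $k\ge1$, each subset of $K(k/N)$ whose points are more than $\rho$ apart has at most $e^k$ elements. In this case $K(k/N)$ is covered by at most $e^k$ balls of radius $\rho$ centered in it. Taking $k=1$ and the three points $-h,0,h$, we also get $\|h\|_*\le\rho$ on $K(1/N)$.

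**LEMMA 1.** *For all $N>0$ and $q\ge2$, the norm $\|\cdot\|_q$ has property $\mathsf E(N,Cq^\kappa N^{-\alpha})$. In particular, $K$ is totally bounded in $\mathbb L^2$, and*

$$\|h\|_q\le Cq^\kappa\|h\|_2^{2\alpha}\qquad\text{for }h\in K.\tag{4.2}$$

PROOF. Let $\rho=Cq^\kappa N^{-\alpha}$ and $n=\lfloor aN/10\rfloor$. If $n=0$, a large $C$ makes $\rho\ge2b$, and there is nothing to prove.

Otherwise, let $h_1,\dots,h_M\in K(k/N)$ be more than $\rho$ apart, and put $f_i=f_0+\tau h_i\in\mathcal F$. The Kullback–Leibler divergence of $f_i^{\otimes n}$ from $f_0^{\otimes n}$ is at most $n\|h_i\|_2^2/a\le k/10$. For large $C$ we have $\tau\rho/2\ge10Lq^\kappa n^{-\alpha}$. By Markov's inequality, the $f_i$ nearest to $\hat f_n$ is then the true one with probability at least $9/10$. Hence $M\le e^k$ by (F2). □

The next lemma converts local entropy into finitely many linear measurements. It is in the spirit of the tests between convex sets of Birgé (1983) and of the polyhedral estimators of Juditsky and Nemirovski (2020).

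**LEMMA 2.** *Suppose that $\|\cdot\|_*$ has property $\mathsf E(N,\rho)$. Let $D\ge2$, and let $J\ge1$ be an integer with $D^J\ge Nb^2$. There are sets $U_1,\dots,U_J$ of unit vectors of $\mathbb L^2$, with $|U_j|\le\exp(D^j)$, such that the seminorm*

$$\|h\|_U=\max_{j\le J}\max_{u\in U_j}D^{-j/2}|\langle h,u\rangle|$$

*has the following property: if $h\in K$ and $\|h\|_U<(DN)^{-1/2}$, then $\|h\|_*\le2^{J+1}\rho$.*

PROOF. Put $K_j=K(D^j/N)$, so that $K_J=K$. Let $Z_j\subset K_j$ be a $\rho$-net of $K_j$ for $\|\cdot\|_*$, of cardinality at most $\exp(D^j)$. We may take $Z_0=\{0\}$. Set $\rho_j=(2^{J-j+1}-1)\rho$, so that $\rho_J=\rho$ and $\rho_{j-1}=2\rho_j+\rho$. For $z\in Z_j$, let

$$G_{j,z}=\{h\in K;\ \|h-z\|_*\le\rho_j\}.$$

Suppose that $j\ge1$ and that this convex set misses $K_{j-1}$. Then it can be separated from the $\mathbb L^2$ ball of radius $(D^{j-1}/N)^{1/2}$. That is, some unit vector $u$ satisfies $\langle h,u\rangle\ge(D^{j-1}/N)^{1/2}$ on $G_{j,z}$. Let $U_j$ contain one such vector for each such $z$. An empty maximum is read as zero.

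Let $h\in K$ satisfy $\|h\|_U<(DN)^{-1/2}$. It belongs to some $G_{J,z}$. If it belongs to $G_{j,z}$ with $j\ge1$, this set must meet $K_{j-1}$. So $h$ is within $2\rho_j+\rho$ of a point $z'\in Z_{j-1}$, which means that $h\in G_{j-1,z'}$. By induction, $\|h\|_*\le\rho_0$. □

### 4.4. The spectrum of a posterior covariance

We introduce an auxiliary Gaussian experiment. Let $K_0$ be a finite subset of $K$, and let $W$ be its span, with the $\mathbb L^2$ inner product. Let $h$ have an arbitrary law $\pi$ on $K_0$, and let $g$ be an independent standard Gaussian vector of $W$. For $N\ge1$, put

$$Y=h+N^{-1/2}g,\qquad\bar h(y)=E(h\mid Y=y),\qquad\Sigma_\pi=E\,\mathrm{Cov}(h\mid Y).$$

Fix $0<\lambda\le1/N$. Let $V$ be the span of the eigenvectors of $\Sigma_\pi$ with eigenvalue at least $\lambda$, and let $z$ be a standard Gaussian vector of $V$. Put $\sigma=\sqrt N\lambda$, so that $\lambda\le\sigma\le1$.

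Our aim is to bound $\dim V$. No constant in this subsection depends on $K_0$, $\pi$, $N$ or $\lambda$. We first show that $K$ contains a ball of $V$, and that a moderate multiple of $K$ nearly contains $\sigma z$. The second assertion uses the device by which Pisier bounds the $K$-convexity constant; see Pisier (1989), Chapter 2.

**LEMMA 3.** (a) *If $u\in V$ and $\|u\|_2\le1$, then $\sqrt\lambda\,u\in K$.*

(b) *For each integer $\ell\ge1$, there is a measurable map $\Theta_\ell:V\to W\cap2\ell K$ such that*
$$E\|\Theta_\ell(z)-\sigma z\|_2^2\le(b\ell2^{-\ell})^2.$$

PROOF. Let $K'\subset K$ be the convex hull of $K_0\cup(-K_0)$. It is compact.

(a) Put $\xi=\sqrt\lambda\,\langle h-\bar h(Y),\Sigma_\pi^{-1}u\rangle$, the inverse being taken on $V$. Then $E\xi^2=\lambda\langle u,\Sigma_\pi^{-1}u\rangle\le1$ and $E(\xi h)=\sqrt\lambda\,u$. Since $E|\xi|\le1$, this vector belongs to $K'$.

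(b) Let $R$ equal $\lambda\Sigma_\pi^{-1}$ on $V$ and zero on its orthogonal complement in $W$. Since $0\le R\le\mathrm{Id}$, we may realize $g$ as $Rz+g'$. Here $g'$ is centered Gaussian with covariance $\mathrm{Id}-R^2$, and $h,z,g'$ are independent. Define $\Theta(z)=E(\bar h(Y)\mid z)\in K'$.

Differentiating Bayes' formula shows that the Jacobian of $\bar h$ at $y$ is $N\,\mathrm{Cov}(h\mid Y=y)$. Gaussian integration by parts therefore gives, for $v\in V$,

$$E\big(\Theta(z)\langle z,v\rangle\big)=\sqrt N\,\Sigma_\pi Rv=\sigma v.$$

Thus, in the Hermite expansion $\Theta=\sum_{i\ge0}\Theta^{(i)}$, the term of degree one is $\Theta^{(1)}(z)=\sigma z$.

Let $z'$ be an independent copy of $z$. For $|t|\le1/2$, the map $O_t\Theta(z)=E_{z'}\Theta(tz+\sqrt{1-t^2}\,z')$ takes its values in $K'$. By Mehler's formula it equals $\sum_it^i\Theta^{(i)}$.

Bernstein's inequality for polynomials $p$ of degree at most $\ell$ reads $|p'(0)|\le2\ell\sup_{|t|\le1/2}|p(t)|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2\ell$, with $\int t^i\,d\nu=\mathbb 1_{i=1}$ for $0\le i\le\ell$. For $i>\ell$, we have $|\int t^i\,d\nu|\le\ell2^{-\ell}$.

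The map $\Theta_\ell=\int O_t\Theta\,d\nu(t)$ takes its values in $2\ell K'$. The stated bound follows from the orthogonality of the $\Theta^{(i)}$ and from $\|\Theta(z)\|_2\le b$. □

**LEMMA 4.** *For every $\varepsilon>0$ and all $q\ge2$, we have $E\|\sigma z\|_q\le Cq^\kappa\sigma^{2\alpha}\lambda^{-\varepsilon}$.*

PROOF. The difference $\Theta_{i+1}(z)-\Theta_i(z)$ lies in $(4i+2)K$. By (4.2), Lemma 3 and Jensen's inequality, its expected $\mathbb L^q$ norm is at most $Cq^\kappa i2^{-2\alpha i}$. Also $E\|\Theta_i(z)-\sigma z\|_q\to0$ as $i\to\infty$, since $W$ has finite dimension. Let $\ell=\lceil\log_2(2/\sigma)\rceil$. Summing over $i\ge\ell$, we obtain

$$E\|\Theta_\ell(z)-\sigma z\|_q\le Cq^\kappa\ell\sigma^{2\alpha}.\tag{4.3}$$

Take $D=2\lambda^{-\varepsilon}$ and $J=\lceil2/\varepsilon\rceil$, and define $N'$ by $(DN')^{-1/2}=8(2J+b)\sigma$. Then $N'b^2\le\lambda^{-2}\le D^J$. By Lemma 1, we may apply Lemma 2 to $\|\cdot\|_q$ with $N'$ in place of $N$.

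The usual bound for Gaussian maxima gives

$$E\|z\|_U\le\sum_{j\le J}D^{-j/2}\big(2D^j+2\log2\big)^{1/2}\le2J.$$

Since $\|\cdot\|_U\le\|\cdot\|_2$, Lemma 3 yields $E\|\Theta_\ell(z)/2\ell\|_U\le(2J+b)\sigma$. By Markov's inequality and Lemma 2, with probability at least $7/8$,

$$\|\Theta_\ell(z)\|_q\le C\ell q^\kappa(N')^{-\alpha}\le C\ell D^\alpha q^\kappa\sigma^{2\alpha}.$$

By (4.3), a bound of the same form holds for $\|\sigma z\|_q$ with probability at least $3/4$. By (F3), it holds in expectation. Finally, $\ell D^\alpha\le C\lambda^{-\varepsilon}$. □

The exponent $\gamma$ appears in the next lemma.

**LEMMA 5.** *Suppose that $\alpha\le1/4$ and $\kappa<2\alpha$. For every $\varepsilon>0$,*

$$\lambda\dim V\le C\lambda^{-\varepsilon}N^{-2\alpha}(N\lambda)^{2\gamma}.$$

PROOF. Write $|\cdot|$ for the Euclidean norm of $V$. Given an orthonormal basis $(e_i)$ of $V$, put $s_x=\sqrt\lambda\sum_ie_i(x)e_i\in V$. Then

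$$\langle u,s_x\rangle=\sqrt\lambda\,u(x)\quad(u\in V),\qquad\int|s_x|^2\,d\mu(x)=\lambda\dim V.$$

By Lemma 3(a), $|s_x|\le b$ almost everywhere. Let $\varepsilon=1/J$ with $J$ an integer. Since $\gamma=\alpha-(\kappa-\alpha)_+$, we may set

$$t_0=\lambda^{-2\varepsilon}N^{-\alpha}(N\lambda)^\gamma=\lambda^{\alpha-2\varepsilon}(N\lambda)^{-(\kappa-\alpha)_+}\ge\lambda^\alpha.$$

As $J$ is arbitrary, it suffices to prove that $\lambda\dim V\le Ct_0^2$. Since $\lambda\dim V\le b^2$, we may suppose that $\lambda$ is smaller than any given constant. We claim that, for every $t\ge t_0$,

$$S=\{x;\ t<|s_x|\le2t\}\quad\text{satisfies}\quad\mu(S)\le\lambda.\tag{4.4}$$

Summing over $t=2^it_0<b$ then gives $\lambda\dim V\le t_0^2+6b^2\lambda\le Ct_0^2$.

To prove (4.4), we show that Lemma 4 forces the vectors $s_x$ to form clusters. Lemma 1 then forces these clusters to merge, until they are too heavy to be compatible with (4.2). Put

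$$q=\frac{\lambda^{-\varepsilon}}{N\lambda},\qquad q_j=q^{j/J}\quad(0\le j\le J).$$

We have $\lambda^{-\varepsilon}\le q\le\lambda^{-2}$. Hence $q_1\ge\lambda^{-\varepsilon^2}\ge2$ and $q_j/q_{j-1}\le\lambda^{-2\varepsilon}$. Since $(\kappa-\alpha)_+\le\alpha\le1/4$, we get for $1\le j\le J$

$$q_j^\kappa(\lambda/q_{j-1})^\alpha\le\lambda^{\alpha-2\alpha\varepsilon}q^{(\kappa-\alpha)_+}\le\lambda^\varepsilon t_0.\tag{4.5}$$

Lemma 4, with $\sigma^2=N\lambda^2$, $q\ge1/(N\lambda)$ and $\kappa<1/2$, gives

$$q^{-1/2}E\|\sqrt\lambda\,z\|_q\le Cq^{\kappa-1/2}(N\lambda)^{\alpha-1/2}\lambda^{\alpha-\varepsilon}\le C(N\lambda)^{\alpha-\kappa}\lambda^{\alpha-\varepsilon}\le C\lambda^\varepsilon t_0.\tag{4.6}$$

Define constants $c_1=1/2$ and $c_j=c_{j-1}^2/25$, and let

$$S_j=\big\{x\in S;\ \mu\{y;\ |s_y-s_x|\le c_jt\}\ge e^{-q_j}\big\},\qquad1\le j\le J.$$

If $x\in S_j$ and $u\in V$, then $|\sqrt\lambda\,u(y)|\ge|\langle u,s_x\rangle|-c_jt|u|$ on a set of measure at least $e^{-q_j}$. Therefore

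$$|\langle u,s_x\rangle|\le c_jt|u|+e\|\sqrt\lambda\,u\|_{q_j}.\tag{4.7}$$

*Step 1: $\mu(S\setminus S_J)\le e^{-q/2}$.* Suppose the contrary. Independently of $z$, draw $M=\lfloor e^{q/4}\rfloor$ independent points $x_i$ from $\mu$ conditioned on $S\setminus S_J$. Two given vectors $s_{x_i}$ are within $c_Jt$ of each other with probability at most $e^{-q/2}$. So, with probability at least $1/2$, all of them are more than $c_Jt$ apart. Sudakov's minoration (F3) gives

$$E\max_i|\langle z,s_{x_i}\rangle|\ge ct\sqrt q.$$

On the other hand, bounding the maximum by the $\ell^q$ norm,

$$E\Big(\max_i|\langle z,s_{x_i}\rangle|\ \Big|\ z\Big)\le(Me^{q/2})^{1/q}\|\sqrt\lambda\,z\|_q\le e\|\sqrt\lambda\,z\|_q.$$

These two bounds contradict (4.6) for small $\lambda$.

*Step 2: $\mu(S_j\setminus S_{j-1})\le e^{-q_{j-1}/2}$ for $2\le j\le J$.* This step borrows from the entropy duality argument of Tomczak-Jaegermann (1987). By Lemma 3(a), the functions $\sqrt\lambda\,s_x/(2t)$, $x\in S$, belong to $K(\lambda)$. Apply Lemma 1 with exponent $q_j$, with $k=q_{j-1}/2$, and with $k/\lambda$ in place of $N$.

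By (4.5), we can partition $S_j$ into at most $e^{q_{j-1}/2}$ measurable classes with the following property. For $x,y$ in the same class, $u=(s_x-s_y)/(2t)$ satisfies

$$\|\sqrt\lambda\,u\|_{q_j}\le C\lambda^\varepsilon t\le c_jt.$$

Since $|u|\le2$, inequality (4.7) gives

$$|s_x-s_y|^2=2t\big(\langle u,s_x\rangle-\langle u,s_y\rangle\big)\le4(2+e)c_jt^2\le c_{j-1}^2t^2.$$

Every class of measure at least $e^{-q_{j-1}}$ is thus contained in $S_{j-1}$. The other classes have total measure at most $e^{-q_{j-1}/2}$.

*Step 3: $S_1$ is empty.* If $x\in S_1$, apply (4.7) to $u=s_x/|s_x|$. By (4.2) and (4.5) with $j=1$, we get $t<t/2+C\lambda^\varepsilon t$. This is impossible for small $\lambda$.

The three steps give $\mu(S)\le Je^{-q_1/2}\le\lambda$ for small $\lambda$, which is (4.4). □

### 4.5. Proof of Proposition 2

Put $N=n^{1-2\varepsilon}/20$.

*Choice of the projection.* We first find $P$ of rank at most $CN^{2-2\beta+\varepsilon}$ such that

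$$h\mapsto\|P^\perp h\|_2\quad\text{has property}\quad\mathsf E\big(20N,\,CN^{-(\beta-\varepsilon)/2}\big).\tag{4.8}$$

If $\kappa\ge2\alpha$, then $\beta=2\alpha$, and $P=0$ works by Lemma 1. Suppose therefore that $\alpha\le1/4$ and $\kappa<2\alpha$, so that $\gamma>0$.

Let $K_0\subset K$ be a finite $N^{-1/2}/10$-net of $K$ in $\mathbb L^2$, and let $\lambda_0=N^{\beta-2}\le1/N$. By (2.2), $N^{-2\alpha}(N\lambda_0)^{2\gamma}=N^{-\beta}$. Apply Lemma 5, with $\min(\varepsilon/2,\gamma)$ in place of $\varepsilon$, at each $\lambda=2^{-i}\lambda_0$. For every law $\pi$ on $K_0$,

$$2^{-i}\lambda_0\cdot\#\{\text{eigenvalues of }\Sigma_\pi\text{ that are}\ge2^{-i}\lambda_0\}\le C2^{-i\gamma}N^{-\beta+\varepsilon}.$$

So at most $m=\lceil CN^{2-2\beta+\varepsilon}\rceil$ eigenvalues are $\lambda_0$ or larger, and the sum of the others is at most $\delta^2:=CN^{-\beta+\varepsilon}$.

Let $\mathcal Q$ be the compact convex set of symmetric operators $Q$ on $W$ with $0\le Q\le\mathrm{Id}$ and $\mathrm{tr}(\mathrm{Id}-Q)\le m$. We have just shown that $\min_{Q\in\mathcal Q}\mathrm{tr}(Q\Sigma_\pi)\le\delta^2$ for each $\pi$. Moreover,

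$$\mathrm{tr}(Q\Sigma_\pi)=\inf_{\hat h}E\big\langle Q(h-\hat h(Y)),\,h-\hat h(Y)\big\rangle,$$

where the infimum is over bounded measurable maps. This expression is linear in $Q$. As an infimum of linear functions of $\pi$, it is concave and upper semicontinuous in $\pi$. By (F4), a single $Q\in\mathcal Q$ satisfies $\mathrm{tr}(Q\Sigma_\pi)\le\delta^2$ for all $\pi$.

Let $P$ project on the eigenvectors of this $Q$ with eigenvalue less than $1/2$. Its rank is at most $2m$, and $\|P^\perp w\|_2^2\le2\langle Qw,w\rangle$ on $W$. Hence

$$E\|P^\perp(h-\bar h(Y))\|_2^2\le2\delta^2\qquad\text{for every }\pi.\tag{4.9}$$

Now take $M$ points of $K(k/(20N))$ that are more than $10\delta+N^{-1/2}$ apart for $\|P^\perp\cdot\|_2$. Replace each of them by a nearest point $h_i$ of $K_0$. The $h_i$ are more than $10\delta$ apart for this seminorm. The divergence of the law of $h_i+N^{-1/2}g$ from that of $N^{-1/2}g$ is $N\|h_i\|_2^2/2\le k/10$.

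Let $\pi$ be uniform on the $h_i$. By (4.9), the $h_i$ nearest to $\bar h(Y)$ for $\|P^\perp\cdot\|_2$ equals $h$ with probability at least $1-2/25$. Thus $M\le e^k$ by (F2). Since $N^{-1/2}\le C\delta$, this proves (4.8).

*Choice of the estimator.* Let $D=n^\varepsilon$, and let $J$ be the first integer with $D^J\ge20Nb^2$. Then $J$ is bounded as $n\to\infty$, and $D^J\le b^2n^{1-\varepsilon}$. Apply Lemma 2, with $20N$ in place of $N$, both to $\|P^\perp\cdot\|_2$ and to $\|\cdot\|_3$. Let $U_j$ be the union of the two sets obtained, so that $|U_j|\le2\exp(D^j)$. Put

$$\eta=(20DN)^{-1/2}=n^{-(1-\varepsilon)/2}.$$

For $u\in U_j$, estimate $\langle f,u\rangle=E_fu(X_1)$ by the median $\hat u$ of $\lceil16D^j\rceil$ block means formed from the $n_1$ observations. The variance of $u(X_1)$ is at most $b$, and $n^{1-\varepsilon}=o(n_1)$. By (F5), for large $n$,

$$\Pr\big(|\hat u-\langle f,u\rangle|>D^{j/2}\eta/5\big)\le\exp(-2D^j).$$

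With probability at least $1-2Je^{-D}$, none of these deviations occurs.

Let $\tilde f$ minimize $\max_j\max_{u\in U_j}D^{-j/2}|\langle\tilde f,u\rangle-\hat u|$ over a finite subset of $\mathcal F$ that is an $\eta/5$-net in $\mathbb L^2$. On the above event the minimum is at most $2\eta/5$, so $\|\tilde f-f\|_U\le3\eta/5$. Since $\tilde f-f\in K$, Lemma 2 yields

$$\|P^\perp(\tilde f-f)\|_2\le CN^{-(\beta-\varepsilon)/2}\le Cn^{-\beta/2+2\varepsilon},\qquad\|\tilde f-f\|_3\le CN^{-\alpha}\le Cn^{-\alpha+\varepsilon}.\qquad\square$$

### 4.6. Proof of Theorem 2

If $\alpha>1/4$, replace $\kappa$ by $\max(\kappa,2\alpha)$. We still have $\alpha>\alpha^*(\kappa)$, and in that case (i) implies (ii). We may therefore assume that Proposition 2 applies.

We argue conditionally on $\tilde f$, and write $h=f-\tilde f$. Taylor's formula gives

$$T(f)=T(\tilde f)+\int\phi'(\tilde f,\cdot)h+\int\psi h^2+\Gamma,\qquad|\Gamma|\le\tfrac16\|\phi'''\|_\infty\|h\|_3^3.$$

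The operator $\Lambda$ has norm at most $2\|\psi\|_\infty$ and rank at most $2\,\mathrm{rank}\,P$. We have

$$E(\hat U\mid\tilde f)=\langle\Lambda h,h\rangle=\int\psi h^2-\int\psi(P^\perp h)^2.$$

In the Hoeffding decomposition of $\hat U$, the linear part is twice the centered empirical mean of $\Lambda h$. The degenerate kernel is the doubly centered version of $\sum_i\omega_iv_i(x)v_i(y)$. Since $f\le b$,

$$\mathrm{Var}(\hat U\mid\tilde f)\le\frac{4b\|\Lambda h\|_2^2}{n_2}+\frac{2b^2\sum_i\omega_i^2}{n_2(n_2-1)}\le C\Big(\frac{\|h\|_2^2}n+\frac{\mathrm{rank}\,P}{n^2}\Big).$$

Write

$$\hat T_n-T(f)=\frac1{n_2}\sum_{j\le n_2}\Big(\phi'(f(X_j),X_j)-\int\phi'(f,\cdot)f\Big)+R_n.\tag{4.10}$$

The remainder $R_n$ is the sum of $\hat U-E(\hat U\mid\tilde f)$, of $-\int\psi(P^\perp h)^2-\Gamma$, and of the centered empirical mean of $\phi'(\tilde f,\cdot)-\phi'(f,\cdot)$. The last term has conditional variance at most $C\|h\|_2^2/n$. Hence

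$$E(R_n^2\mid\tilde f)\le C\Big(\frac{\|h\|_2^2}n+\frac{\mathrm{rank}\,P}{n^2}+\|P^\perp h\|_2^4+\|\phi'''\|_\infty^2\|h\|_3^6\Big).$$

Apply Proposition 2, using $\|h\|_2\le\|h\|_3$, and $|h|\le b$ on the exceptional event. This gives

$$\sup_{f\in\mathcal F}E_fR_n^2\le Cn^{8\varepsilon}\big(n^{-1-2\alpha}+n^{-2\beta}+\|\phi'''\|_\infty^2n^{-6\alpha}\big).$$

The first term of (4.10) has variance $C(f,\phi)/n_2$. Since $\varepsilon$ is arbitrarily small, (ii) follows.

If $\alpha>\alpha^*(\kappa)$, then $\beta>1/2$ and $\alpha>1/6$. For small $\varepsilon$ we get $\sup_fnE_fR_n^2\to0$. Part (i) now follows from (4.10), the central limit theorem and $n_2/n\to1$. □

## APPENDIX

**Standard facts used in the proofs.**

**(F1)** Let $\bar P$ be a mixture of laws $f^{\otimes n}$, all with $|T(f)-T(f_*)|\ge\Delta$. Suppose that its likelihood ratio with respect to $f_*^{\otimes n}$ has second moment at most $M$. Then every estimator has absolute risk at least $\Delta/(4M)$ at $f_*$ or at one of these $f$. Indeed, the testing affinity of the two laws is at least $1/(2M)$; see Tsybakov (2009), Lemmas 2.6 and 2.7.

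**(F2)** Let $k\ge1$. Suppose that $M$ laws each have Kullback–Leibler divergence at most $k/10$ from a common law, and that some rule identifies them with average probability at least $9/10$. Fano's inequality gives $\frac9{10}\log M\le\frac k{10}+\log2$, hence $M\le e^k$.

**(F3)** Let $z$ be a standard Gaussian vector of a Euclidean space. If a seminorm satisfies $\Pr(\|z\|_*\le t)\ge3/4$, then $E\|z\|_*\le Ct$. If $s_1,\dots,s_M$ are at mutual distances at least $r$, then $E\max_i\langle z,s_i\rangle\ge cr\sqrt{\log M}$. Both constants are absolute; see Ledoux and Talagrand (1991), Chapter 3.

**(F4)** Consider a real function on the product of two compact convex sets. If it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then the minimum over the first and the maximum over the second commute [Sion (1958)].

**(F5)** From $n$ i.i.d. variables of variance at most $v$, form $k\le n$ disjoint blocks of size $\lfloor n/k\rfloor$. The median of the block means is within $(8vk/n)^{1/2}$ of the expectation with probability at least $1-e^{-k/8}$. This follows from the inequalities of Chebyshev and Hoeffding; the device goes back to Nemirovsky and Yudin (1983).
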